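\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Risk}{\mathcal{M}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\Dif}{\mathcal{D}}
\newcommand{\Cand}{\mathcal{C}}
\newcommand{\Gt}{\widetilde{G}}
\newcommand{\bt}{\widetilde{\beta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{center}
{\LARGE\bf How many gradients does optimal sparse prediction require?\\[4pt]
Matching bounds for first-order methods}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In sparse linear regression with an arbitrary design, subset selection has prediction error of order $1/n$, while local minimization with a coordinate-separable penalty guarantees only $1/\sqrt n$. We ask what can be achieved by any method that sees the data through $T$ evaluations of the least-squares loss and its gradient. For fixed sparsity and dimension $d=n$, the minimax prediction error is $\max\{1/n,(nT)^{-3/4}\}$, up to logarithmic factors. Thus polylogarithmically many gradients give neither of the classical rates, but $n^{-3/4}$, and the fast rate costs $n^{1/3}$ gradients. More generally, for $d\le n$ and $T$ queries arranged in $r$ rounds, with $r$ at least polylogarithmic, the minimax error is $n^{-1}\{1+(d/(T^2r))^{1/4}\}$, again up to logarithms. The lower bound uses no complexity-theoretic assumption. It allows randomization, unlimited computation and dense estimates, and holds for $2$-sparse vectors and standardized columns.
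\end{abstract}

\section{Introduction}

A statistical estimator is often defined as the solution of an optimization problem, but what one actually uses is the output of an iterative algorithm. In large problems, such an algorithm typically touches the data only when it evaluates a gradient. The number of these evaluations is then a resource, like the sample size, and one can ask how the minimax risk depends on it. This paper answers that question for prediction in sparse regression.

Concretely, we consider the model
\begin{equation}\label{eq:model}
y=X\theta^*+w,\qquad w\sim N(0,\sigma^2I_n),
\end{equation}
where the columns of $X\in\R^{n\times d}$ have norm at most $\sqrt n$, and $\theta^*$ has at most $k$ nonzero entries and $\ell_1$-norm at most $R$. An estimate $\widehat\theta$ is judged by its prediction error $\frac1n\|X(\widehat\theta-\theta^*)\|_2^2$. For every such design, subset selection attains the \emph{fast rate} $\sigma^2k\log(d)/n$, and the Lasso attains the \emph{slow rate} $\sigma R\sqrt{\log(d)/n}$; see~\cite{RWY}. Under restricted strong convexity and smoothness, logarithmically many gradient steps reach the fast rate~\cite{ANW}. We are concerned with designs that satisfy no such condition.

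\subsection{Lower bounds for sparse prediction}

Zhang, Wainwright and Jordan~\cite{ZWJ} built a design from pairs of almost opposite columns, on which least squares with any coordinate-separable penalty has a local minimum that attains only the slow rate. They also showed that randomly initialized local descent does no better. Their paper closes by suggesting that any algorithm driven by a first-order oracle will end at a bad local minimum. That suggestion concerns the optimization of a given objective. It leaves open how much statistical information the oracle supplies.

Later lower bounds treat the Lasso on any design~\cite{Bellec} and its preconditioned versions~\cite{KKMR}. Others treat efficient algorithms with sparse output, under complexity-theoretic assumptions~\cite{ZWJ14,GVV,LMW}. Celentano, Montanari and Wu~\cite{CMW} bound the error of a general class of first-order methods, for designs with independent entries and a fixed number of iterations. We know of no earlier characterization of the minimax prediction error under a gradient budget for arbitrary designs.

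\subsection{Query complexity in linear algebra}

A gradient of the least-squares loss amounts to a product with $X^\top X$. Lower bounds on the number of adaptive matrix--vector products are known for linear systems and eigenvalues~\cite{BHSW,DEM}, and for approximating the diagonal of a matrix~\cite{Amsel}. Liu et al.~\cite{Liu} obtained a cube-root complexity for quadratics with bounded trace, by combining deflation with acceleration. These results concern dense solutions or entire diagonals. A sparse vector, in contrast, is determined by very few linear measurements, so any obstruction here must come from the noise.

We use the observation of Braverman et al.~\cite{BHSW} that the unexplored part of a Wishart matrix is again Wishart. The other standard technique, reduction to block Krylov methods~\cite{Chewi}, replaces $T$ queries by about $T^2$, and this loss would change our exponents.

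\subsection{Main results of this paper}

Let $\Risk_{T,r}$ be the minimax prediction error over all methods that make $T$ first-order queries in $r$ rounds. For fixed $k\ge2$, $d\le n$ and at least polylogarithmically many rounds, we prove that
\begin{equation}\label{eq:main}
\Risk_{T,r}\asymp\frac{\sigma^2}{n}\Big\{1+\Big(\frac{d}{T^2r}\Big)^{1/4}\Big\}
\end{equation}
up to logarithmic factors. The lower bound (Theorem~\ref{thm:lower}) separates all first-order methods from subset selection by a power of $n$, even when they run for $n^{1/3-\delta}$ iterations with $d=n$. The upper bound (Theorem~\ref{thm:upper}) shows that first-order information does not by itself force the slow rate.

Section~\ref{sec:setup} defines the class of methods. Section~\ref{sec:results} states the theorems, and Section~\ref{sec:proofs} proves them, with the proofs of the lemmas postponed to the appendices. Section~\ref{sec:disc} lists what remains open.

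\section{Background and problem set-up}\label{sec:setup}

\subsection{First-order estimators}

Write $f(\theta)=\frac1n\|y-X\theta\|_2^2$. A \emph{query} at $\theta\in\R^d$ returns the pair $(f(\theta),\nabla f(\theta))$, as in the oracle model of Nemirovski and Yudin~\cite{NY}. For $1\le r\le T$, a \emph{$(T,r)$-estimator} makes at most $T$ queries, arranged in at most $r$ rounds, and then outputs a vector $\widehat\theta\in\R^d$. The queries in each round may depend on all answers from earlier rounds. The estimator knows $(n,d,k,\sigma,R)$, may randomize, and may compute anything between queries. It has no other access to $(X,y)$. The case $r=T$ is that of a fully sequential method. Two families of examples follow.

\paragraph{Regularized least squares:} Proximal gradient, mirror descent and quasi-Newton methods for $f+\lambda\rho$ belong to this class. The penalty $\rho$ need not be convex or separable, and may be redesigned as answers arrive. Random initialization, restarts and continuation in $\lambda$ are allowed.

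\paragraph{Greedy methods:} Iterative hard thresholding belongs to this class. So do orthogonal matching pursuit and least-squares refitting, since a column of $X^\top X$ costs one query.

\subsection{Minimax risk and notation}

Let $\mathbb B_0(k)$ be the set of $k$-sparse vectors and $\mathbb B_1(R)$ the $\ell_1$-ball of radius $R$. We study
\[
\Risk_{T,r}:=\inf_{\widehat\theta}\ \sup_{X}\ \sup_{\theta^*\in\mathbb B_0(k)\cap\mathbb B_1(R)}\ \E\Big[\frac1n\|X(\widehat\theta-\theta^*)\|_2^2\Big],
\]
where $\widehat\theta$ ranges over $(T,r)$-estimators, and $X$ over designs whose columns have norm at most $\sqrt n$.

Below, $\|\cdot\|$ is the Euclidean or operator norm, and $P_{\mathcal V}$ is the orthogonal projection onto a subspace $\mathcal V$. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\lesssim$ hides such a constant. A \emph{standard symmetric Gaussian} matrix is a standard Gaussian vector in the space of symmetric matrices with the Frobenius inner product.

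\section{Main results}\label{sec:results}

\subsection{A lower bound for all first-order estimators}

\begin{theorem}\label{thm:lower}
For all $n\ge1$, $d\ge k\ge2$, $R\ge\sigma$ and $1\le r\le T$,
\[
\Risk_{T,r}\ \ge\ c\,\frac{\sigma^2}{n}\Big\{1+\Big(\frac{\min\{n,d\}}{T^2\,r\,\log(2T)}\Big)^{1/4}\Big\}.
\]
The bound holds even if every column of $X$ is known to have norm exactly $\sqrt n$.
\end{theorem}

The hard design is that of~\cite{ZWJ}, with its scalar angle replaced by a random matrix. Every pair of columns nearly cancels, and the signal lies on one pair that cancels more completely than the others. A random component of small trace hides this pair from the oracle. Its spectrum consists of Wishart eigenvalues mixed with many independent decoys. The Wishart part cannot be filtered out in few queries. The algorithm cannot tell the two parts apart, so it cannot filter out the decoys either.

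\subsection{A matching upper bound}

Define $\ell:=k\log(2dnR/\sigma)$.

\begin{theorem}\label{thm:upper}
For all $n\ge1$, $d\ge k\ge2$, $R\ge\sigma$ and $C\ell^3\le r\le T$,
\[
\Risk_{T,r}\ \le\ C\,\frac{\sigma^2}{n}\Big\{\ell+\ell^4\Big(\frac{d}{T^2\,r}\Big)^{1/4}\Big\}.
\]
\end{theorem}

No condition number enters this bound, and the radius $R$ enters only through a logarithm. The exponent has a simple origin. A few gradients determine $\|X\theta\|$, for all sparse $\theta$ in a net, up to a factor of about $d^{1/4}$. This confines $X\theta^*$ to a known set of diameter about $\sigma d^{1/4}$. The slow rate on that set is $\sigma^2d^{1/4}/n$.

The two theorems give~\eqref{eq:main}, and in particular the following.

\begin{corollary}
Let $d=n$, let $k\ge2$ be fixed, and let $1\le R/\sigma\le n^{O(1)}$. The following hold for $T\ge r\ge C\ell^3$, up to factors polylogarithmic in $n$.
\begin{enumerate}
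\item[(a)] For sequential methods, $\Risk_{T,T}\asymp\sigma^2\max\{n^{-1},(nT)^{-3/4}\}$. Hence $n^{1/3}$ gradients are necessary and sufficient for the fast rate.
\item[(b)] If $r$ is polylogarithmic, then $\Risk_{T,r}\asymp\sigma^2\max\{n^{-1},n^{-3/4}T^{-1/2}\}$. Hence $n^{1/2}$ gradients are necessary and sufficient for the fast rate.
\end{enumerate}
\end{corollary}

The estimator in Theorem~\ref{thm:upper} searches a net of size $e^{O(\ell)}$ between queries. It is economical in gradients, but not in running time when $k$ grows.

\section{Proofs}\label{sec:proofs}

The two proofs are independent, and each has its own notation.

\subsection{Proof of Theorem~\ref{thm:lower}}

We need three lemmas. The first is the core of the argument.

\begin{lemma}\label{lem:spectrum}
Let $1\le r\le q\le p$ with $q\ge2$, and put $\Lambda:=q\sqrt{r\log(2q)}$. There are an integer $m$ and a random positive semidefinite matrix $\Sigma\in\R^{m\times m}$, with $\E\tr\Sigma\le C\Lambda$, that have the following property. Let $W\in\R^{m\times p}$ and $g\in\R^m$ be standard Gaussian, with $\Sigma,W,g$ independent, and set
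\[
H:=W^\top\Sigma W,\qquad h:=W^\top\Sigma^{1/2}g .
\]
Suppose that a randomized algorithm receives $h$ and multiplies $H$ by $q$ orthonormal vectors in at most $r$ rounds. Let $V\in\R^{p\times q}$ collect these vectors, and let $F$ be the projection of $\Sigma WV$ onto the orthogonal complement of $\Sigma^{1/2}g$. Then, with probability at least $0.99$, the matrix $F^\top F$ is invertible and $\tr(F^\top F)^{-1}\le C$.
\end{lemma}

The second lemma supplies a perturbation of the Gram matrix about which the noise says nothing.

\begin{lemma}\label{lem:smooth}
Let $t\ge18q$. There are two joint laws for a symmetric matrix $N\in\R^{p\times p}$ and a vector $h'\in\R^p$, whose total variation distance tends to zero as $p\to\infty$, uniformly in $t$ and $q$, such that:
\begin{enumerate}
\item[(a)] under the first, $\|N\|\le9q$ and, given $N$, the vector $h'$ is centered Gaussian with covariance $tI+N$;
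\item[(b)] under the second, $N=qp^{-1/2}N'+N''$, where $N'$ is standard symmetric Gaussian and independent of $(N'',h')$.
\end{enumerate}
\end{lemma}

The third is a standard bound for adaptive Gaussian measurements.

\begin{lemma}\label{lem:shift}
A procedure observes a bounded number of linear functionals of a standard Gaussian vector $\omega$, each chosen on the basis of the earlier values. Let $\mathcal L$ be their span. For a fixed vector $\mu$, let $\Prob_\mu$ be the law of the observations when $\omega$ is replaced by $\omega+\mu$. Then, for each $\eta>0$,
\[
\|\Prob_\mu-\Prob_0\|_{\rm TV}\le\eta/2+\Prob_0\big[\|P_{\mathcal L}\mu\|>\eta\big].
\]
\end{lemma}

See Appendices~\ref{app:spectrum} and~\ref{app:aux} for the proofs.

\paragraph{Step 1: Construction.}
Let $\varepsilon>0$ be a small universal constant. We write $o(1)$ for quantities that tend to zero with $\varepsilon$, uniformly in all other parameters. Put $p:=\lfloor\varepsilon\min\{n,d\}\rfloor$ and $q:=2T$, take $\Lambda$ from Lemma~\ref{lem:spectrum}, and define
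\[
\tau:=\varepsilon\sqrt p,\qquad L:=\varepsilon/\sqrt\Lambda,\qquad\Delta:=L\sqrt\tau,\qquad\gamma:=\Delta/L^2 .
\]
It suffices to show that $\Risk_{T,r}\gtrsim\sigma^2(1+\Delta)/n$. The two-point argument with $\theta^*=\pm\sigma e_1/\sqrt n$ gives $\Risk_{T,r}\gtrsim\sigma^2/n$, so we may assume that $\Delta\ge1$. Then
\begin{equation}\label{eq:params}
q\le\Lambda\le\varepsilon^3\sqrt p,\qquad q/\varepsilon^2\le\gamma\le\tau,\qquad L\gamma=\sqrt\tau .
\end{equation}
In particular, $1/p=o(1)$.

Draw $(H,h)$ as in Lemma~\ref{lem:spectrum}. Independently, draw $(N,h')$ as in Lemma~\ref{lem:smooth}(a) with $t=\tau+\gamma$, a uniform index $j\in\{1,\dots,p\}$, and a standard normal variable $\zeta$. Set
\[
G_0:=(\tau+\gamma)I+N+H,\qquad G_j:=G_0-\tau e_je_j^\top,\qquad S:=\frac{9L^2}{n}\,G_j .
\]
By~\eqref{eq:params}, we have $G_j\succeq\frac\gamma2I+H$. Moreover,
\[
\E\|S\|_F\le\frac{9L^2}{n}\big(3\tau\sqrt p+Cp\Lambda\big)=o(1).
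\]
So $S\preceq I$ outside an event of probability $o(1)$, on which the instance may be defined arbitrarily. The upper left $2p\times2p$ block of the design, and the regression vector, are
\[
\sqrt n\begin{bmatrix}(I-S)^{1/2}&-(I-S)^{1/2}\\ S^{1/2}&S^{1/2}\end{bmatrix}
\qquad\text{and}\qquad
\theta^*:=\frac{\sigma\zeta}{6}(e_j+e_{p+j}).
\]
The other entries of the first $2p$ columns are zero, and each remaining column equals $\sqrt n\,e_n$. All columns have norm $\sqrt n$, and $\|\theta^*\|_1\le R$ whenever $|\zeta|\le3$.

\paragraph{Step 2: Prediction requires finding $j$.}
Define $\beta:=L\zeta e_j$, and $\widehat\beta_i:=(3L/\sigma)(\widehat\theta_i+\widehat\theta_{p+i})$ for $i\le p$. Let $\widehat\jmath$ be an index maximizing $|\widehat\beta_i|$. The second block of rows gives
\[
\|X(\widehat\theta-\theta^*)\|^2\ge\sigma^2\|G_j^{1/2}(\widehat\beta-\beta)\|^2\ge\tfrac12\sigma^2\gamma\,\|\widehat\beta-\beta\|^2 .
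\]
If $\widehat\jmath\ne j$, then $\|\widehat\beta-\beta\|^2\ge(\widehat\beta_j-\beta_j)^2+\widehat\beta_j^2\ge\beta_j^2/2$. If also $|\zeta|\ge1/2$, the prediction error is therefore at least $\sigma^2\Delta/(16n)$. Since $\Prob[1/2\le|\zeta|\le3]>0.6$, it remains to prove that
\begin{equation}\label{eq:goal}
\Prob[\widehat\jmath=j]\le0.01+o(1).
\end{equation}

\paragraph{Step 3: What the oracle reveals.}
Let $y^{(1)},y^{(2)}\in\R^p$ be the first two blocks of $y$. The nontrivial block of $X^\top X/n$ is $\big[\begin{smallmatrix}I&2S-I\\2S-I&I\end{smallmatrix}\big]$. Each query can thus be answered from two products with $G_j$, together with the inputs
\[
\|y\|^2,\qquad y_n,\qquad(I-S)^{1/2}y^{(1)},\qquad b:=G_j^{1/2}y^{(2)}/\sigma=G_j\beta+G_j^{1/2}w',
\]
where $w'$ is standard Gaussian. We make four successive changes. Each alters the joint law of $j$, $G_j$ and the inputs by $o(1)$ in total variation.

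First, we replace $\|y\|^2$ by $2p\sigma^2+\sum_{i>2p}y_i^2$. Because $\E[\beta^\top G_j\beta]\lesssim\Delta\le\sqrt p$, the difference has expected absolute value $O(\sigma^2\sqrt p)$. Both quantities contain the independent term $\sum_{2p<i<n}y_i^2$, which has a unimodal density bounded by $C/(\sigma^2\sqrt n)$. The cost is therefore $O(\sqrt{p/n})=o(1)$.

Second, we replace $(I-S)^{1/2}y^{(1)}$ by $y^{(1)}$, which is pure noise. This costs $O(\E\|S\|_F)$. All inputs other than $b$ are now independent of the instance, and we regard them as part of the estimator's random seed.

Third, we replace $G_j\beta=\zeta\sqrt\tau\,e_j+\zeta L(N+H)e_j$ by $\zeta\sqrt\tau\,e_j$ in the definition of $b$. Since $G_j\succeq\frac\gamma2I+H$, the cost is at most
\[
\E\big[|\zeta|\,L\,\|G_j^{-1/2}(N+H)e_j\|\big]\le9qL\sqrt{2/\gamma}+L\sqrt{\E\tr\Sigma}=O(\varepsilon).
\]
Given $(j,N,\Sigma,W)$, the new vector $b$ is centered Gaussian with covariance $G_j+\tau e_je_j^\top=G_0$. We may therefore take $b=h+h'$.

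Fourth, we pass from law (a) to law (b) of Lemma~\ref{lem:smooth}.

We are left with an algorithm that receives $h+h'$ and multiplies $G_j$ by $q$ vectors in $r$ rounds. After Gram--Schmidt and padding, these vectors are the orthonormal columns $v_1,\dots,v_q$ of a matrix $V$. Let $\Prob_j$ denote this experiment for a fixed $j$, and $\Prob_0$ the same experiment with $G_0$ in place of $G_j$.

\paragraph{Step 4: The index is hidden.}
Condition on the seed and on $(\Sigma,g,N'',h')$, and write $s:=q/\sqrt p$. Under $\Prob_0$, everything that the algorithm sees is determined by the successive linear measurements
\[
W^\top\Sigma^{1/2}g,\qquad\text{and then, for $i=1,\dots,q$,}\qquad x_i:=Wv_i\quad\text{and}\quad sN'v_i+W^\top\Sigma x_i
\]
of the standard Gaussian vector $\omega=(W,N')$. The last expression is linear in $\omega$ because $x_i$ has already been observed. The experiment $\Prob_j$ results from shifting $\omega$ by $\mu_j:=(0,-(\tau/s)e_je_j^\top)$.

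Lemma~\ref{lem:spectrum} applies under $\Prob_0$, since $(N,h')$ is independent of $(\Sigma,W,g)$. On its event, put $P:=VV^\top$ and $u_j:=V^\top e_j$, and consider the vector $\mu_j':=(\delta W,\delta N')$ given by
\[
\delta W:=-\tau F(F^\top F)^{-1}u_j\,e_j^\top(I-P),\qquad\delta N':=-(\tau/s)\,Pe_je_j^\top P .
\]
We have $\delta W^\top\Sigma^{1/2}g=0$ and $\delta W\,V=0$. Since $F^\top\Sigma WV=F^\top F$, we also have
\[
s\,\delta N'\,V+\delta W^\top\Sigma WV=-\tau Pe_ju_j^\top-\tau(I-P)e_ju_j^\top=-\tau e_je_j^\top V .
\]
So every measured functional takes the same value on $\mu_j'$ as on $\mu_j$, and hence $\|P_{\mathcal L}\mu_j\|\le\|\mu_j'\|$. Using $\sum_ju_ju_j^\top=I_q$, we obtain
\[
\frac1p\sum_{j=1}^p\|P_{\mathcal L}\mu_j\|\le\tau\sqrt{\frac{\tr(F^\top F)^{-1}}{p}}+\frac{\tau q}{sp}\le C\varepsilon .
\]
Now apply Lemma~\ref{lem:shift} with $\eta=\sqrt\varepsilon$, use Markov's inequality over $j$, and remove the conditioning. This gives
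\[
\frac1p\sum_{j=1}^p\Prob_j[\widehat\jmath=j]\le\frac1p\sum_{j=1}^p\Prob_0[\widehat\jmath=j]+0.01+C\sqrt\varepsilon=0.01+o(1),
\]
which proves~\eqref{eq:goal}. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Rescale by setting $A:=X/\sqrt n$, $z:=y/\sigma$, $\beta^*:=\sqrt n\,\theta^*/\sigma$ and $L:=R\sqrt n/\sigma$. A query at the origin reveals $b:=A^\top z$, and each further query provides a product with $G:=A^\top A$.

Let $\Net$ consist of the $k$-sparse points of $k^{-1}\mathbb Z^d$ with $\ell_1$-norm at most $L$, and let $\Dif:=\Net-\Net$. Then $\log|\Dif|\lesssim\ell$. Rounding $\beta^*$ toward zero gives a point $\beta^\circ\in\Net$ with $\|A(\beta^*-\beta^\circ)\|\le1$. Write $z=A\beta^\circ+\xi$.

Here \emph{with high probability} means with failure probability at most $e^{-C_0\ell}$, where $C_0$ can be made as large as we wish by enlarging the other constants. Our estimate always lies in the convex hull of $\Net$, being set to zero if a step breaks down or exceeds the budget. Its rescaled loss is thus at most $4L^2$, and failures contribute $O(1)$ to the expectation.

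\begin{lemma}\label{lem:sketch}
Let $s\ge C\ell$ and $\rho\ge1$ be integers with $2s\rho\le d$, and set $\kappa:=C\big(1+\ell\sqrt{d/(s^2\rho^3)}\big)$. There is a procedure that makes $O(s\rho\ell^2)$ products with $G$ in $O(\rho\ell^2)$ rounds, does not use $z$, and with high probability produces:
\begin{enumerate}
\item[(a)] an implicit matrix $U\succeq0$ with $AUA^\top\preceq I$, which can be applied to a vector by $O(\rho\ell)$ products with $G$;
\item[(b)] an explicit quadratic form $\widehat Q_*$ such that
\[
\big|\widehat Q_*(\beta)-\|\beta\|_*^2\big|\le\tfrac1{20}\|\beta\|_*^2+1\qquad\text{for all }\beta\in\Dif,
\]
where $\|\beta\|_*^2:=\ip{A\beta}{M_*A\beta}$ and $M_*:=I+\kappa AUA^\top$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:halving}
Suppose that we are given a set $\Cand\subseteq\Net$ containing $\beta^\circ$, and a number $\delta>0$ such that $|\ip{\xi}{A(\beta-\beta')}|\le\delta$ for all $\beta,\beta'\in\Cand$. Then $O(\ell^2)$ queries in $O(\ell)$ rounds yield, with high probability, a point $\widehat\beta$ in the convex hull of $\Cand$ with $\|A(\widehat\beta-\beta^\circ)\|^2\le11\delta$.
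\end{lemma}

See Appendices~\ref{app:sketch} and~\ref{app:halving} for the proofs.

By a union bound, with high probability,
\begin{equation}\label{eq:noise}
|\ip{\xi}{A\beta}|\le C\sqrt\ell\,\|A\beta\|\qquad\text{for all }\beta\in\Dif .
\end{equation}
If $T>d$, we learn $b$ and $G$ in a single round, and least squares over $\Net$ has rescaled loss $O(\ell)$ by~\eqref{eq:noise}. So assume that $T\le d$, and run the procedure of Lemma~\ref{lem:sketch}. The matrix $M_*$ is independent of the noise and satisfies $I\preceq M_*\preceq(1+\kappa)I$. Hence, with high probability,
\begin{equation}\label{eq:noise2}
|\ip{\xi}{M_*A\beta}|\le C\sqrt{\ell\kappa}\,\|\beta\|_*\qquad\text{for all }\beta\in\Dif .
\end{equation}

We now run the iterative Hessian sketch of Pilanci and Wainwright~\cite{PW} over the net, in the metric $M_*$. Starting from $\beta_0=0$, let
\[
\beta_{t+1}\in\arg\min_{\beta\in\Net}\Big\{\widehat Q_*(\beta-\beta_t)-2\ip{A^\top M_*(z-A\beta_t)}{\beta}\Big\}.
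\]
The vector in the linear term equals $(I+\kappa GU)(b-G\beta_t)$, so a step costs $O(\rho\ell)$ queries. Put $u:=\beta^\circ-\beta_t$ and $e:=\beta_{t+1}-\beta^\circ$. Comparing $\beta_{t+1}$ with $\beta^\circ$ gives
\[
\widehat Q_*(u+e)-\widehat Q_*(u)\le2\ip{Au}{M_*Ae}+2\ip{\xi}{M_*Ae}.
\]
The vectors $u$, $e$ and $u+e$ lie in $\Dif$. By Lemma~\ref{lem:sketch}(b) and~\eqref{eq:noise2},
\[
\|e\|_*^2\le\tfrac1{20}\big(2\|e\|_*^2+3\|u\|_*^2\big)+2+C\sqrt{\ell\kappa}\,\|e\|_*,
\]
and so $\|e\|_*^2\le\frac12\|u\|_*^2+C\ell\kappa$. As $\|\beta^\circ\|_*^2\le(1+\kappa)L^2$, after $t=O(\ell)$ steps we have $\|\beta_t-\beta^\circ\|_*^2\lesssim\ell\kappa$.

For a suitable constant, the set $\Cand:=\{\beta\in\Net:\widehat Q_*(\beta-\beta_t)\le C\ell\kappa\}$ therefore contains $\beta^\circ$, and $A\Cand$ has diameter $O(\sqrt{\ell\kappa})$. By~\eqref{eq:noise}, Lemma~\ref{lem:halving} applies with $\delta=C\ell\sqrt\kappa$. We conclude that
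\[
\E\|A(\widehat\beta-\beta^*)\|^2\lesssim\ell\sqrt\kappa\lesssim\ell+\ell^{3/2}\Big(\frac{d}{s^2\rho^3}\Big)^{1/4}.
\]
In total we have used $O(s\rho\ell^2)$ queries in $O(\rho\ell^2)$ rounds. Take $\rho:=\lfloor r/(C_1\ell^3)\rfloor$ and $s:=\lfloor T/(C_2\rho\ell^2)\rfloor$, with $C_2$ and then $C_1$ sufficiently large. The hypotheses of Lemma~\ref{lem:sketch} hold, both budgets are met, and $s^2\rho^3\gtrsim T^2r/\ell^7$. Multiplying by $\sigma^2/n$ proves the theorem. \qed

\section{Discussion}\label{sec:disc}

We have determined, up to logarithms, how the minimax prediction error depends on the numbers of gradients and rounds, for fixed sparsity and $d\le n$. The gap to the fast rate comes from the form of the gradient, which applies $X^\top$ only to residuals. If $X^\top$ could also be applied to vectors of one's choice, then $O(\ell)$ Gaussian vectors would give the sketch of Lemma~\ref{lem:sketch} with $U=0$, and the fast rate would follow from the iteration of~\cite{PW}.

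Three questions remain. First, when $d$ is polynomially larger than $n$, our lower bound involves $n^{1/4}$ and our upper bound $d^{1/4}$. Applying Lemma~\ref{lem:halving} to the whole net gives the slow rate $\sigma R\sqrt{\ell/n}$ in every dimension, but we do not know the correct rate in this regime. Second, we have not optimized the dependence on $k$. Third, our estimator takes time exponential in $k$. We do not know whether a first-order method with polynomial running time can attain $n^{-3/4}$ with a polylogarithmic number of gradients.

\appendix

\section{Proof of Lemma~\ref{lem:spectrum}}\label{app:spectrum}

We construct a matrix $\Sigma$ such that
\begin{equation}\label{eq:unscaled}
\E\tr\Sigma\lesssim q^2\log(2q)\qquad\text{and}\qquad\Prob\Big[\tr(F^\top F)^{-1}\le\frac{Cr}{q^2\log(2q)}\Big]\ge0.99 .
\end{equation}
Multiplying it by $\sqrt{r/(q^2\log(2q))}$ then proves the lemma.

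\subsection{Construction}

Let $M:=4q$ and $a:=\lfloor M/r\rfloor\ge4$. Let $Z\in\mathbb C^{M\times(M+a)}$ have independent standard complex Gaussian entries, and let $\Xi$ be the set of the $M$ nonzero eigenvalues of $Z^*Z$. We use two classical facts~\cite{Forrester}.
\begin{itemize}
\item A $b\times b$ complex Wishart matrix with $b'>b$ degrees of freedom has expected inverse $I/(b'-b)$.
\item The density of $\Xi$ is proportional to $\det[\phi(x)]_{x\in\Xi}^2$, where $\phi:(0,\infty)\to\R^M$ lists the first $M$ orthonormal Laguerre functions for the weight $x^ae^{-x}$. The intensity of $\Xi$ is $\|\phi(x)\|^2$.
\end{itemize}
In particular,
\[
\int\phi\phi^\top=I,\qquad\int x\|\phi(x)\|^2dx=M(M+a),\qquad\int x^{-1}\|\phi(x)\|^2dx=M/a .
\]
Define the positive integrable function
\[
\nu(x):=40\log M\,\Big(1+\frac{aM}{x^2}\Big)\|\phi(x)\|^2 .
\]
Let $\Xi'$ consist of $\lceil\int\nu\rceil$ independent points, the decoys, with density proportional to $\nu$. Finally, let $\Sigma:=Z^*Z\oplus{\rm diag}(\Xi')$, viewed as a real symmetric matrix by identifying $\mathbb C$ with $\R^2$. The moment formulas above give the first half of~\eqref{eq:unscaled}.

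Let $P_\Xi$ project onto the range of the block $Z^*Z$, and put $\xi:=(\Sigma^+)^{1/2}g$, where $\Sigma^+$ is the pseudoinverse. For $u\in\R^q$, we have
\begin{equation}\label{eq:forms}
u^\top F^\top Fu=\min_{\alpha\in\R}\|\Sigma(WVu-\alpha\xi)\|^2 .
\end{equation}
Let $F_0$ be the projection of $P_\Xi WV$ onto the orthogonal complement of $P_\Xi\xi$, and put $\Psi:=F_0^\top F_0$. Thus
\[
u^\top\Psi u=\min_{\alpha\in\R}\|P_\Xi(WVu-\alpha\xi)\|^2 .
\]
We first show that $\E\tr\Psi^{-1}\le C$, and then compare $\Psi$ with $F^\top F$.

\subsection{The Wishart block cannot be filtered out}

Let $W_0$ and $g_0$ be the parts of $W$ and $g$ in the Wishart block. The vector $g_1:=(2ZZ^*)^{-1/2}Zg_0$ is standard complex Gaussian and independent of $Z$. It satisfies
\[
(Z^*Z)^{1/2}g_0=\sqrt2\,Z^*g_1,\qquad P_\Xi\xi=\sqrt2\,Z^+g_1 .
\]
Put $\bar Z:=[Z,\ g_1]$ and $\bar a:=a+1$. The kernel $\mathcal K$ of $\bar Z$ has complex dimension $\bar a$, and is spanned by $\ker Z\oplus0$ and $(Z^+g_1,-1)$.

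Condition on $W$, the decoys, the decoy part of $g$, and the seed. The algorithm can then be simulated by $r+1$ rounds of products with $\bar Z^*\bar Z$. One first queries $(0,1)$ to obtain $h$, and afterwards queries $(W_0v_i,0)$ to obtain $Hv_i$.

After any round, let $\mathcal V$ be the complex span of the queries so far, and let $t\le q+1$ be its dimension. Reveal $\bar ZP_{\mathcal V}$, and then $P_{\bar Z\mathcal V}\bar Z$. These determine the answers. In orthonormal bases adapted to $\mathcal V$ and $\bar Z\mathcal V$,
\[
\bar Z=\begin{bmatrix}B&D\\0&Z'\end{bmatrix},\qquad B\in\mathbb C^{t\times t}.
\]
Only linear functionals of $\bar Z$ have been revealed, so $Z'$ is conditionally standard Gaussian, as in~\cite{BHSW}. We follow the matrix $K:=B^{-1}D$.

Suppose that the next round adds $b$ dimensions. Split $K=[K_1,\ K_2]$, where $K_1$ acts on these dimensions. Decomposing $Z'$ in the same way gives blocks $B'$ and $D'$, and we set $K':=B'^{-1}D'$. Here $B'^*B'$ is Wishart with $M-t$ degrees of freedom, and $D'$ is an independent standard Gaussian matrix. Conditionally on the past, therefore,
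\[
\E K'=0,\qquad\E K'K'^*=\frac{M+\bar a-t-b}{M-t-b}\,I\preceq\Big(1+\frac3r\Big)I,
\]
where we used $M-t-b\ge M/2$. By block inversion, the new value of $K$ is $\big[\begin{smallmatrix}K_2-K_1K'\\K'\end{smallmatrix}\big]$. Its squared Frobenius norm has conditional mean at most $(1+3/r)(\|K\|_F^2+b)$. So the mean of $\|K\|_F^2+q+1-t$ grows by a factor of at most $1+3/r$ in each round. At the end,
\[
\E\|K\|_F^2\le e^6(q+1).
\]

The kernel of $\bar Z$ is $\mathcal K=\{(-Kx,x):x\in\ker Z'\}$. Conditionally on the answers and the revealed blocks, $\ker Z'$ is a uniform $\bar a$-dimensional subspace of $\mathcal V^\perp$. The principal angles $\vartheta_i$ between $\mathcal K$ and $\mathcal V$ thus satisfy
\begin{equation}\label{eq:angles}
\E\sum_i\cot^2\vartheta_i=\E\|KP_{\ker Z'}\|_F^2\le\frac{2\bar a}{M}\,e^6(q+1)\lesssim a .
\end{equation}
The same cotangents are the nonzero singular values of the map $P_{\mathcal K^\perp}v\mapsto P_{\mathcal K}v$, defined for $v\in\mathcal V$.

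Given $u\in\R^q$ and $\alpha\in\R$, consider $v:=(W_0Vu,-\sqrt2\alpha)\in\mathcal V$. It differs from $(P_\Xi(WVu-\alpha\xi),0)$ by an element of $\mathcal K$, so the two vectors have the same projection onto $\mathcal K^\perp$. The projection of $v$ onto $\ker Z\oplus0\subseteq\mathcal K$ is $\Gamma u$, where $\Gamma:=P_{\ker Z}W_0V$. Taking the minimizing $\alpha$, we conclude that $\Gamma=YF_0$ for a real linear map $Y$ with $\|Y\|_F^2\le2\sum_i\cot^2\vartheta_i$. Hence, for every $\eta>0$,
\[
\tr\big(\Gamma(\Psi+\eta I)^{-1}\Gamma^\top\big)\le2\sum_i\cot^2\vartheta_i .
\]

We now remove the conditioning. Given $\Sigma$, none of $H,h,V,\Psi$ depends on $P_{\ker Z}W_0$. Since $V$ has orthonormal columns, $\Gamma$ is a standard Gaussian $2a\times q$ matrix, in an orthonormal real basis of $\ker Z$, and is independent of $\Psi$. The left side above therefore has mean $2a\,\E\tr(\Psi+\eta I)^{-1}$. Letting $\eta\downarrow0$ and using~\eqref{eq:angles}, we find that
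\begin{equation}\label{eq:wishart}
\E\tr\Psi^{-1}\le C .
\end{equation}

\subsection{The decoys cannot be told apart}

For each $x$ in $\mathcal U:=\Xi\cup\Xi'$, let $W_x\in\R^{2\times p}$ and $g_x\in\R^2$ be the coordinates of $W$ and $g$ in an orthonormal basis of the corresponding eigenspace. Given $\Sigma$, these are independent standard Gaussians. Let $\mathcal G$ be the $\sigma$-field generated by the seed and by the set $\{(x,W_x,g_x):x\in\mathcal U\}$, with no record of which points belong to $\Xi$. Since
\[
H=\sum_{x\in\mathcal U}xW_x^\top W_x,\qquad h=\sum_{x\in\mathcal U}\sqrt x\,W_x^\top g_x,
\]
both $V$ and $F^\top F$ are $\mathcal G$-measurable.

By Bayes' rule, given $\mathcal G$, an $M$-element subset of $\mathcal U$ equals $\Xi$ with probability proportional to the squared determinant of its vectors $\phi(x)/\sqrt{\nu(x)}$. The Cauchy--Binet formula then gives
\[
\pi_x:=\Prob[x\in\Xi\mid\mathcal G]=\frac{\phi(x)^\top O^{-1}\phi(x)}{\nu(x)},\qquad\text{where}\quad O:=\sum_{x\in\mathcal U}\frac{\phi(x)\phi(x)^\top}{\nu(x)} .
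\]
We apply the matrix Chernoff bound~\cite{Tropp}: if independent positive semidefinite $M\times M$ matrices have norms at most $\eta$, and their means sum to at least $I$, then their sum is at least $I/2$ except with probability $Me^{-1/(8\eta)}$. The decoy terms in $O$ satisfy these hypotheses with $\eta=1/(40\log M)$. So the $\mathcal G$-measurable event $\mathcal E:=\{O\succeq I/2\}$ has probability at least $1-M^{-4}\ge0.999$.

On $\mathcal E$, we have $\pi_x\le x^2/(20aM\log M)$ for every $x\in\mathcal U$. For all $u$ and $\alpha$, it follows that
\[
\E[u^\top\Psi u\mid\mathcal G]\le\sum_{x\in\mathcal U}\pi_x\big\|W_xVu-\alpha g_x/\sqrt x\big\|^2\le\frac{\|\Sigma(WVu-\alpha\xi)\|^2}{20aM\log M}.
\]
By~\eqref{eq:forms}, this says that $F^\top F\succeq20aM\log M\cdot\E[\Psi\mid\mathcal G]$ on $\mathcal E$. The trace of the inverse is a convex function, so Jensen's inequality and~\eqref{eq:wishart} give
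\[
\E\big[\mathbf 1_{\mathcal E}\tr(F^\top F)^{-1}\big]\le\frac{\E\tr\Psi^{-1}}{20aM\log M}\lesssim\frac{r}{q^2\log(2q)} .
\]
Markov's inequality completes the proof of~\eqref{eq:unscaled}. \qed

\section{Proofs of Lemmas~\ref{lem:smooth} and~\ref{lem:shift}}\label{app:aux}

\subsection{Proof of Lemma~\ref{lem:smooth}}

Put $s:=q/\sqrt p$. Let $N_1,N_2,N_3$ be independent, each equal to $\sqrt2\,s$ times a standard symmetric Gaussian matrix, and let $w_1,w_2,w_3$ be independent standard Gaussian vectors. Let $\chi$ be the Taylor polynomial of $\sqrt{1+x}$ of degree $D:=\lceil\log_2p\rceil$. Define
\[
N:=\sum_{i=1}^3N_i,\qquad h':=\sqrt{t/3}\,\sum_{i=1}^3\chi(3N_i/t)\,w_i .
\]
We show that the law of this pair is close to one of each kind.

The event $\max_i\|N_i\|\le3q$ has probability tending to one. On it, $\|3N_i/t\|\le1/2$, so the covariance of $h'$ given the $N_i$ is within $O(t/p)$ of $tI+N\succeq tI/2$ in operator norm. The two Gaussian laws are thus at total variation distance $O(p^{-1/2})$. Conditioning on this event and correcting the covariance gives a law of type (a).

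Next, reveal the vectors $N_i^lw_i$ for $0\le l\le D$, which determine $h'$. Let $P_i$ project onto the span of those with $l<D$. The compressions $(I-P_i)N_i(I-P_i)$ remain independent and Gaussian, with their original scale. By rotation invariance, the $P_i$ are independent uniform projections of rank $D$, so $\E\tr(P_iP_{i'})=D^2/p$ for $i\ne i'$. Hence $\|P_1+P_2+P_3\|\le5/4$ with probability tending to one. On that event, for every symmetric $Y$, the conditional variance of $\ip NY$ is
\[
2s^2\sum_i\|(I-P_i)Y(I-P_i)\|_F^2\ge2s^2\Big(3\|Y\|_F^2-2\sum_i\|P_iY\|_F^2\Big)\ge s^2\|Y\|_F^2 .
\]
We can therefore split off from $N$ an independent summand $sN'$. Conditioning on this event gives a law of type (b). \qed

\subsection{Proof of Lemma~\ref{lem:shift}}

By Gram--Schmidt, we may assume that the functionals $a_1,a_2,\dots$ are orthonormal. Stop the procedure just before any measurement that would make $\sum_i\ip{a_i}{\mu}^2$ exceed $\eta^2$. Given the past, observation $i$ has law $N(0,1)$ under $\Prob_0$ and $N(\ip{a_i}{\mu},1)$ under $\Prob_\mu$. The stopped records thus have Kullback--Leibler divergence at most $\eta^2/2$. By Pinsker's inequality, every event $\mathcal B$ satisfies
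\[
\Prob_0[\mathcal B]\le\Prob_0[\mathcal B,\text{ no stop}]+\Prob_0[\text{stop}]\le\Prob_\mu[\mathcal B]+\eta/2+\Prob_0\big[\|P_{\mathcal L}\mu\|>\eta\big].\qquad\qed
\]

\section{Proof of Lemma~\ref{lem:sketch}}\label{app:sketch}

We build a preconditioner $K\succ0$ that magnifies the sparse directions which $G$ nearly annihilates, while keeping the spectrum easy to handle. For a given $K$, write
\[
\Gt:=K^{1/2}GK^{1/2},\qquad\bt:=K^{-1/2}\beta,\qquad M_K:=I-(I+AKA^\top)^{-1}.
\]
With $\varphi(x):=x^2/(1+x)$, define
\[
Q_K(\beta):=\ip{A\beta}{M_KA\beta}=\bt^\top\varphi(\Gt)\bt,\qquad\Phi(K):=\tr\big(\Gt-\log(I+\Gt)\big).
\]
The matrix $M_K$ is increasing in $K$, and $M_{2K}\preceq2M_K$. The function $\Phi$ is convex, with gradient $A^\top M_KA$, and $\tr\varphi(\Gt)\le2\Phi(K)$. Set $h:=s\rho$ and $B:=s\rho^3$, and note that $\log(2B)\lesssim\ell$.

\subsection{Applying the resolvent}

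Suppose that $\Phi(K)\le B$. We use a randomized Nystr\"om preconditioner~\cite{FTU}. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Gt$. Then $\varphi(\lambda_{h+1})\le2B/h=2\rho^2$, and hence
\[
\lambda_{h+1}\le3\rho^2,\qquad\sum_{i>h}\lambda_i^2\le2B(1+\lambda_{h+1})\le8h\rho^4 .
\]
Let $P$ project onto the range of $\Gt\Omega$, where $\Omega$ is a standard Gaussian $d\times2h$ matrix. By~\cite[Corollary~10.9]{HMT}, except with probability $6e^{-h}$,
\[
\|(I-P)\Gt\|\lesssim\lambda_{h+1}+\Big(\frac1h\sum_{i>h}\lambda_i^2\Big)^{1/2}\lesssim\rho^2 .
\]
The matrix $\widehat G:=\Gt P(P\Gt P)^+P\Gt$ costs $4h$ products in two rounds. The difference $\Gt-\widehat G$ lies between $0$ and $\Gt$ and vanishes on the range of $P$, so its norm is $O(\rho^2)$. Thus
\[
Z:=(I+\widehat G)^{-1/2}(I+\Gt)(I+\widehat G)^{-1/2}
\]
has spectrum in $[1,C\rho^2]$.

Put $\epsilon:=(2B)^{-1/2}\le1/2$. Chebyshev approximation of $x^{-1/2}$ gives a polynomial $\chi$ of degree $O(\rho\ell)$ with $(1-\epsilon)/x\le\chi(x)^2\le1/x$ on this interval. The matrix $Y:=(I+\widehat G)^{-1/2}\chi(Z)$ then satisfies
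\begin{equation}\label{eq:resolvent}
(1-\epsilon)(I+\Gt)^{-1}\preceq YY^\top\preceq(I+\Gt)^{-1},
\end{equation}
and multiplication by $Y$ or $Y^\top$ costs $O(\rho\ell)$ products.

Put $U:=K^{1/2}YY^\top K^{1/2}$. By~\eqref{eq:resolvent}, we have $\frac12M_K\preceq AUA^\top\preceq M_K\preceq I$. The form $Q(\beta):=\ip{A\beta}{AUA^\top A\beta}$ therefore lies between $Q_K/2$ and $Q_K$. With fresh standard Gaussian vectors $\omega_i$, define
\[
\widehat Q(\beta):=\frac1s\sum_{i=1}^s\ip{\Gt Y\omega_i}{\bt}^2 .
\]
By chi-square concentration, $|\widehat Q-Q|\le Q/40$ on $\Dif$ with high probability. This whole construction takes $O(s\rho\ell)$ products in $O(\rho\ell)$ rounds.

\subsection{Growing the preconditioner}

We need the following fact. For any finite nonempty family of unit vectors $u_i\in\R^d$, there are a probability vector $\pi$ and a matrix $S$ such that
\begin{equation}\label{eq:cover}
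0\preceq S\preceq I,\qquad S\preceq2d\sum_i\pi_iu_iu_i^\top,\qquad u_i^\top Su_i\ge\tfrac12\quad\text{for all }i.
\end{equation}
Indeed, the matrices that satisfy the first two conditions for some $\pi$ form a compact convex set. Given any probability vector $\pi'$, let $S$ project onto the eigenvectors of $\sum_i\pi_i'u_iu_i^\top$ with eigenvalue at least $1/(2d)$. This matrix belongs to the set, and $\sum_i\pi_i'u_i^\top Su_i\ge1/2$. The minimax theorem gives~\eqref{eq:cover}.

Start from $K=I/d$, for which $\Phi(K)\le1$ and $\|\bt\|^2\le4dL^2$ on $\Dif$. We run $J:=\lceil\log_{4/3}(4dL^2)\rceil\lesssim\ell$ stages, with threshold $\tau:=B/(32Jd)$. In each stage we form $\widehat Q$, and call a nonzero $\beta\in\Dif$ \emph{active} if $\widehat Q(\beta)\le\tau\|\bt\|^2$. Active vectors satisfy $Q_K(\beta)\le4\tau\|\bt\|^2$, and the others satisfy
\begin{equation}\label{eq:inactive}
\|\bt\|^2\le(2/\tau)\,Q_K(\beta).
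\end{equation}
Apply~\eqref{eq:cover} to the vectors $\bt/\|\bt\|$ with $\beta$ active, taking $S=0$ if there are none. Replace $K$ by $K':=K^{1/2}(I+S)K^{1/2}$. Since $K'\preceq2K$, convexity gives
\[
\Phi(K')-\Phi(K)\le\tr\big(A^\top M_{K'}A(K'-K)\big)\le2\tr\big(S\varphi(\Gt)\big)\le16d\tau=\frac{B}{2J}.
\]
Hence $\Phi(K)\le B$ throughout.

Because $(I+S)^{-1}\preceq I-S/2$, a stage multiplies $\|\bt\|^2$ by at most $3/4$ for each active $\beta$. Also, inequality~\eqref{eq:inactive} persists once it holds, since $K$ only increases. Fix the final $K$ and form $Y,U,Q,\widehat Q$ once more. This proves part (a), and we have
\begin{equation}\label{eq:final}
\|\bt\|^2\le1+(4/\tau)\,Q(\beta)\qquad\text{for all }\beta\in\Dif .
\end{equation}

\subsection{Estimating the remainder}

Put $E:=\Gt-\Gt YY^\top\Gt$, so that $\|A\beta\|^2=Q(\beta)+\bt^\top E\bt$. By~\eqref{eq:resolvent},
\[
E=\Gt(I+\Gt)^{-1}+\varphi(\Gt)^{1/2}E_0\,\varphi(\Gt)^{1/2}\qquad\text{with }\|E_0\|\le\epsilon .
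\]
Since $x^2/(1+x)^2\le\varphi(x)$ and $\|\varphi(\Gt)\|\le2B$, we obtain $\|E\bt\|\le2\sqrt{Q_K(\beta)}\le3\sqrt{Q(\beta)}$.

With fresh Gaussian vectors $\omega_i$, form the Hutchinson-type estimator~\cite{BKS}
\[
\widehat E(\beta):=\frac1s\sum_{i=1}^s\ip{\omega_i}{\bt}\ip{E\omega_i}{\bt}.
\]
Bernstein's inequality and~\eqref{eq:final} show that, with high probability, for all $\beta\in\Dif$,
\[
\big|\widehat E(\beta)-\bt^\top E\bt\big|\le C\sqrt{\frac\ell s}\,\|\bt\|\,\|E\bt\|\le1+C\Big(1+\sqrt{\frac{\ell}{s\tau}}\Big)Q(\beta)\le1+\frac{\kappa}{40}Q(\beta).
\]
Finally, set $\widehat Q_*:=(1+\kappa)\widehat Q+\widehat E$. We have $\|\beta\|_*^2=(1+\kappa)Q(\beta)+\bt^\top E\bt$ with $E\succeq0$, so part (b) follows. \qed

\section{Proof of Lemma~\ref{lem:halving}}\label{app:halving}

Write $g(\beta):=b-G\beta$. We shrink $\Cand$ repeatedly, while keeping a list of candidate estimates. Given the current set $\Cand$, let $S$ be the average of $(\beta-\beta')(\beta-\beta')^\top$ over all ordered pairs in $\Cand$. Define the convex function $v(\beta):=\|S^{1/2}g(\beta)\|$. Since $g(\beta^\circ)=A^\top\xi$, we have $v(\beta^\circ)\le\delta$.

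Draw $C\ell$ vectors $\omega_i\sim N(0,S)$ and compute the products $G\omega_i$. These reveal $\ip{\omega_i}{g(\beta)}$ for every $\beta$. With high probability, they give an estimate $\widehat v$ that is within a factor of two of $v$ on $\Cand$. Let $\Cand':=\{\beta\in\Cand:\widehat v(\beta)\le2\delta\}$. This test never discards $\beta^\circ$. If $|\Cand'|\le|\Cand|/2$, replace $\Cand$ by $\Cand'$.

Otherwise, add the mean $\bar\beta$ of $\Cand'$ to the list, and query it. Convexity gives $v(\bar\beta)\le4\delta$. As $\Cand'$ contains at least a quarter of the pairs in $\Cand$,
\[
\frac1{|\Cand'|}\sum_{\beta\in\Cand'}\ip{g(\bar\beta)}{\beta-\bar\beta}^2\le2v(\bar\beta)^2\le32\delta^2 .
\]
Replace $\Cand$ by $\{\beta\in\Cand':\ip{g(\bar\beta)}{\beta-\bar\beta}>8\delta\}$. By Chebyshev's inequality, this set is at most half as large.

After $O(\ell)$ repetitions, $\Cand$ is empty, so $\beta^\circ$ has at some point been discarded by the second test. The hypothesis on $\xi$ extends to the convex hull of the original set. The mean $\bar\beta$ listed at that point therefore satisfies
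\[
\|A(\beta^\circ-\bar\beta)\|^2=\ip{g(\bar\beta)}{\beta^\circ-\bar\beta}-\ip{\xi}{A(\beta^\circ-\bar\beta)}\le9\delta .
\]
Let $\widehat\beta$ be the listed point with the smallest least-squares loss. Then
\[
\|A(\widehat\beta-\beta^\circ)\|^2\le9\delta+2\ip{\xi}{A(\widehat\beta-\bar\beta)}\le11\delta .\qquad\qed
\]

\end{document}
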